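\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,paralist,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\sgn}{\mathtt{sgn}}
\newcommand{\Ball}{\mathtt{B}}
\newcommand{\Disc}{\mathtt{D}}
\newcommand{\HK}{K^{\mathcal{H}}}

\title{Consistency of the Manifold-Hilbert Kernel\\ via a Single Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel smoothing with the weights $\dist(x,X_i)^{-d}$ on a $d$-dimensional Riemannian manifold fits every training label exactly. Wang and Scott proved that it is nevertheless weakly consistent whenever the features have a density and the labels are bounded. Their proof moves the data to a tangent space and then invokes the Euclidean theorem of Devroye, Gy\"orfi and Krzy\.zak. We give a direct proof of about one page: cap the weights at $n\log n$ and apply Chebyshev's inequality. Beyond basic integration and probability, it uses only Lebesgue's differentiation theorem in $\R^d$. The Euclidean consistency theorem comes out as a special case, and the manifold need not be complete.
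\end{abstract}

\section{Introduction}

An estimator can fit noisy labels exactly and still converge to the regression function. An early example is the Hilbert kernel estimate on $\R^d$, whose consistency is due to Devroye, Gy\"orfi and Krzy\.zak \cite{DGK}. Wang and Scott \cite{WS} extended that result to complete Riemannian manifolds. By realizing the kernel on the sphere as an average over random partitions, they obtained an ensemble classifier that is both interpolating and consistent.

This note gives a short, self-contained proof of their consistency theorem. At a fixed test point, the estimate sees each training point only through two real numbers, its weight and its label. We work with these two numbers directly, so the geometry of the manifold enters only through small balls.

\subsection{Problem statement}

Let $M$ be a connected Riemannian manifold of dimension $d\ge1$, and let $(X,Y)$ take values in $M\times\R$. Write $\mu$ for the law of $X$ and $m(x):=\E[Y\mid X=x]$ for the regression function. The training set $D^n=\{(X_i,Y_i)\}_{i=1}^n$ consists of independent copies of $(X,Y)$. Given a kernel $K$ that is positive and finite off the diagonal, the \emph{kernel smoothing estimate} is
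\begin{equation}\label{eq:estimate}
\widehat m_n(x):=\frac{\sum_{i=1}^n Y_i\,K(x,X_i)}{\sum_{i=1}^n K(x,X_i)}
\quad\text{for }x\notin\{X_1,\dots,X_n\},
\qquad \widehat m_n(X_i):=Y_i .
\end{equation}
We always assume that $X$ has a density, so the $X_i$ are almost surely distinct.

\medskip\noindent
\textbf{Main problem.} Show from first principles that $\widehat m_n$ converges to $m$ when $K=\dist_M^{-d}$ and $Y$ is bounded, with no regularity assumption on $m$ or on the density.

\subsection{Outline of approach and contributions}

Fix a typical point $x$. The weight $W=\dist_M(x,X)^{-d}$ exceeds $t$ exactly when $X$ falls in a ball whose volume is of order $1/t$. Hence, with probability tending to one, none of the $n$ weights exceeds $n\log n$, and capping them at that level has no effect. After capping, the denominator of \eqref{eq:estimate} has mean of order $n\log n$, while the numerator and denominator both have standard deviation $O(n\sqrt{\log n})$. The estimate is therefore close to the ratio of the two means, and this ratio tends to $m(x)$.

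\medskip\noindent
\textbf{Our contributions.} Section~\ref{sec:proof} turns this outline into a complete proof of \cite[Theorem 3.2]{WS}, stated below as Theorem~\ref{thm:main}. For comparison, the proof in \cite{WS} has three stages:
\begin{compactenum}
\item constructing a global Borel right inverse of the exponential map, from the structure of the cut locus and the Kuratowski--Ryll-Nardzewski selection theorem;
\item carrying densities, Lebesgue points and conditional distributions through that map;
\item applying the Euclidean theorem of \cite{DGK}, which contains the probabilistic work.
\end{compactenum}
We dispense with the first two stages and replace the third by a computation of three moments (Lemma~\ref{lem:weak-law}). Section~\ref{sec:sphere} derives the consequence for ensembles, so that it too is proved here in full.

\subsection{Related work}

\textbf{Kernel regression.}
Interpolation by inverse powers of the distance goes back to Shepard \cite{Shepard}. The results closest to ours are \cite{DGK} and \cite{WS}, and the latter contains the only earlier proof on manifolds that we know of. The scale $n\log n$ appears in the Hilbert kernel density estimate of Devroye and Krzy\.zak \cite{DK}. It also appears in the work of Mitra and Sire \cite{MS}, who find the asymptotic risk in $\R^d$ under additional regularity assumptions. Barzilai, Kornowski and Shamir \cite{BKS} analyze exponents other than $d$, through the ordered distances to the test point.

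\medskip\noindent
\textbf{Weak laws with infinite mean.}
The tools we use are classical. Truncation at $n\log n$ followed by Chebyshev's inequality is Feller's argument for the St.\ Petersburg game \cite[\S X.4]{Feller}; see also \cite[\S2.2]{Durrett}. Breiman \cite{Breiman} studied averages with heavy-tailed random weights that are independent of the averaged variables. Writing a kernel as an integral of indicators of its level sets is a standard step in pointwise consistency proofs, as in \cite{GKP}. Our contribution is to observe that these tools alone prove the manifold theorem. We cite \cite{DGK,DK} for their statements, have not compared their proofs with ours, and claim no priority for the use of truncation in $\R^d$.

\section{Background on Riemannian manifolds}

Manifolds are smooth, Hausdorff, second countable and without boundary. In particular, countably many charts cover $M$. We identify the domain of a chart with an open set $\Omega\subseteq\R^d$. There the Riemannian metric is a continuous field $G(z)$ of positive definite matrices, a curve $\gamma$ has length $\int(\dot\gamma^\top G(\gamma)\dot\gamma)^{1/2}dt$, and the volume measure is $d\lambda_M=\sqrt{\det G(z)}\,dz$. The distance $\dist_M$ between two points is the infimum of the lengths of the piecewise smooth curves in $M$ that join them.

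We write $\Ball(x,r)$ for the open $\dist_M$-ball and $\Disc(x,r)$ for the open Euclidean ball in a chart. The notation $a\asymp b$ means that $a/b$ eventually lies between two positive constants. Implied constants may depend on $x$ and on the distribution of the data.

We take the following textbook result as given \cite[Theorem 3.20]{Folland}.

\begin{theorem}[Lebesgue differentiation in $\R^d$]\label{thm:lebesgue}
If $g$ is locally integrable on an open set $\Omega\subseteq\R^d$, then for almost every $x\in\Omega$ we have $\int_{\Disc(x,r)}|g(z)-g(x)|\,dz=o(r^d)$ as $r\to0$.
\end{theorem}

\section{The manifold-Hilbert kernel}

\begin{definition}[\cite{WS}]
The \emph{manifold-Hilbert kernel} is $\HK_M(x,z):=\dist_M(x,z)^{-d}$, with the value $+\infty$ when $x=z$.
\end{definition}

As in \cite{WS}, we call $x$ a \emph{Lebesgue point} of an integrable function $g:M\to\R$ if
\[
\int_{\Ball(x,r)}g\,d\lambda_M=\bigl(g(x)+o(1)\bigr)\,\lambda_M(\Ball(x,r))\qquad\text{as }r\to0 .
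\]
We fix real-valued Borel versions of $m$ and of the density of $X$. Parts 1 and 2 below do not depend on this choice.

\begin{theorem}\label{thm:main}
Let $M$ be a connected Riemannian manifold, not necessarily complete. Let $X$ have density $f$ with respect to $\lambda_M$, let $Y$ be bounded, and define $\widehat m_n$ by \eqref{eq:estimate} with $K=\HK_M$. Then
\begin{compactenum}
\item $\widehat m_n(x)\to m(x)$ in probability for $\lambda_M$-almost every $x$ with $f(x)>0$;
\item $J_n:=\int_M|\widehat m_n-m|\,f\,d\lambda_M\to0$ in expectation, and hence in probability.
\end{compactenum}
More precisely, part 1 holds at every common Lebesgue point of $f$ and $mf$ at which $f$ is positive.
\end{theorem}

For complete $M$ this is the theorem of Wang and Scott, and for $M=\R^d$ it is \cite[Theorem 1]{DGK}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The first subsection proves a weak law for weighted averages of real random variables. The second checks two standard facts about small balls, and the third combines them with the weak law.

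\subsection{A weak law for weighted averages}

\begin{lemma}\label{lem:weak-law}
Let $(W_i,U_i)$ be independent copies of a pair $(W,U)$, where $0<W<\infty$ almost surely and $U$ is bounded. Suppose that, as $t\to\infty$,
\begin{equation}\label{eq:tails}
\Pr\{W>t\}\asymp 1/t
\qquad\text{and}\qquad
\E\bigl[U\,\I\{W>t\}\bigr]=o(1/t).
\end{equation}
Then $R_n:=\sum_{i=1}^nU_iW_i\big/\sum_{i=1}^nW_i\to0$ in probability.
\end{lemma}

\begin{proof}
Put $b:=n\log n$, $V:=\min(W,b)$ and $V_i:=\min(W_i,b)$. We have $V=\int_0^b\I\{W>t\}\,dt$ and $V^2=\int_0^b2t\,\I\{W>t\}\,dt$. Fubini's theorem and \eqref{eq:tails} therefore give, as $n\to\infty$,
\begin{align*}
\E[V]&=\int_0^b\Pr\{W>t\}\,dt\asymp\log b,\\
\E[UV]&=\int_0^b\E\bigl[U\,\I\{W>t\}\bigr]\,dt=o(\log b),\\
\E[V^2]&=\int_0^b2t\Pr\{W>t\}\,dt=O(b),
\end{align*}
because any fixed initial interval contributes $O(1)$ to each integral.

Let $S:=\sum_{i=1}^nV_i$ and $T:=\sum_{i=1}^nU_iV_i$. Since $n\log b\sim b$, we have $\E S\asymp b$ and $\E T=o(b)$. Since $U$ is bounded, both sums have variance $O(nb)=o(b^2)$. By Chebyshev's inequality, $S/\E S\to1$ and $T/\E S\to0$ in probability, so $T/S\to0$ in probability. Finally, $R_n=T/S$ unless one of $W_1,\dots,W_n$ exceeds $b$, and this has probability at most $n\Pr\{W>b\}=O(1/\log n)$.
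\end{proof}

\subsection{Small balls}

The next lemma is well known. We prove it, by the usual argument for nicely shrinking sets \cite[Theorem 3.21]{Folland}, so that no theorem of Riemannian geometry has to be quoted.

\begin{lemma}\label{lem:balls}
\emph{(i)} For every $x\in M$, we have $\lambda_M(\Ball(x,r))\asymp r^d$ as $r\to0$.
\emph{(ii)} If $g:M\to\R$ is integrable, then $\lambda_M$-almost every $x$ is a Lebesgue point of $g$.
\end{lemma}

\begin{proof}
Work in a chart containing $x$. On a small closed Euclidean ball centered at $x$, the eigenvalues of $G$ lie in $[L^{-2},L^2]$ for some $L\ge1$. In that ball, Riemannian and Euclidean lengths agree up to a factor $L$, and volumes up to a factor $L^d$. Hence, for small $r$,
\begin{equation}\label{eq:sandwich}
\Disc(x,r/L)\subseteq\Ball(x,r)\subseteq\Disc(x,Lr).
\end{equation}
Indeed, the segment from $x$ to a point of $\Disc(x,r/L)$ has Riemannian length less than $r$, while a curve from $x$ has length at least $r$ by the time it first leaves $\Disc(x,Lr)$. Taking volumes proves (i).

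The comparison of volumes also shows that $g$ is locally Lebesgue integrable in the chart. By \eqref{eq:sandwich} and Theorem~\ref{thm:lebesgue}, almost every $x$ in the chart satisfies
\[
\int_{\Ball(x,r)}|g-g(x)|\,d\lambda_M\le L^d\int_{\Disc(x,Lr)}|g(z)-g(x)|\,dz=o(r^d).
\]
By (i), each such $x$ is a Lebesgue point. Countably many charts cover $M$, so (ii) follows.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

Let $x$ be a Lebesgue point of both $f$ and $mf$, with $f(x)>0$. By Lemma~\ref{lem:balls}(ii), almost every point of $\{f>0\}$ qualifies. Set
\[
W:=\dist_M(x,X)^{-d},\qquad U:=Y-m(x).
\]
Almost surely $X\ne x$, so $0<W<\infty$, and the ratio $R_n$ of Lemma~\ref{lem:weak-law} equals $\widehat m_n(x)-m(x)$. The event $\{W>t\}$ says that $X$ lies in $B_t:=\Ball(x,t^{-1/d})$, and $\lambda_M(B_t)\asymp1/t$ by Lemma~\ref{lem:balls}(i). By the choice of $x$,
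\begin{align*}
\Pr\{W>t\}&=\int_{B_t}f\,d\lambda_M=\bigl(f(x)+o(1)\bigr)\lambda_M(B_t)\asymp1/t,\\
\E\bigl[U\,\I\{W>t\}\bigr]&=\int_{B_t}mf\,d\lambda_M-m(x)\int_{B_t}f\,d\lambda_M=o\bigl(\lambda_M(B_t)\bigr)=o(1/t).
\end{align*}
Lemma~\ref{lem:weak-law} now gives part 1, in its more precise form.

For part 2, suppose that $|Y|\le C$. Then $|\widehat m_n|\le C$, and $|m|\le C$ holds $\mu$-almost everywhere. A bounded sequence that converges in probability converges in mean, so $\E|\widehat m_n(x)-m(x)|\to0$ for $\mu$-almost every $x$. By Fubini's theorem and dominated convergence,
\[
\E J_n=\int_M\E|\widehat m_n(x)-m(x)|\,\mu(dx)\to0 .
\]
Markov's inequality then gives $J_n\to0$ in probability. \qed

\section{Application to the $d$-sphere}\label{sec:sphere}

Now let $Y\in\{\pm1\}$ and let $M=\mathbb S^d$ be the unit sphere, on which $\dist_M(x,z)$ is the angle $\angle(x,z)$. Set $\sgn(0):=1$. The construction and the argument in this section are those of Wang and Scott \cite[\S5]{WS}, and we include them for completeness.

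\begin{definition}[Hyperplane ensemble]
Fix $q<0$ and a strictly positive probability mass function $p$ on $\{0,1,2,\dots\}$. Draw $H\sim p$, and then independent standard Gaussian vectors $w_1,\dots,w_H\in\R^{d+1}$. Partition the sphere by the signs of $w_1^\top x,\dots,w_H^\top x$, with a single cell if $H=0$, and let $\mathcal P[z]$ be the cell containing $z$. Give this partition the positive weight $\alpha:=\pi^q(-1)^H\binom qH/p(H)$. The \emph{ensemble vote} is
\[
\widehat u_n(x):=\E_{H,w}\Bigl[\alpha\sum_{i=1}^nY_i\,\I\{x\in\mathcal P[X_i]\}\Bigr],
\]
where the training data are held fixed. The inner sum is the vote of the histogram classifier over the partition.
\end{definition}

\begin{proposition}\label{prop:partition}
For all $x,z\in\mathbb S^d$, we have $\E_{H,w}[\alpha\,\I\{x\in\mathcal P[z]\}]=\angle(x,z)^q$, where $0^q:=+\infty$.
\end{proposition}

\begin{proof}
The projection of $w_j$ onto a two-dimensional subspace containing $x$ and $z$ has a uniformly distributed direction. Thus the $j$-th hyperplane separates $x$ from $z$ with probability $\phi:=\angle(x,z)/\pi$. For $\phi>0$, independence and the binomial series give
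\[
\E_{H,w}[\alpha\,\I\{x\in\mathcal P[z]\}]=\pi^q\sum_{h=0}^\infty(-1)^h\binom qh(1-\phi)^h=(\pi\phi)^q .
\]
The coefficients are positive, so by monotone convergence the series equals $+\infty$ at $\phi=0$.
\end{proof}

\begin{corollary}
Let $q=-d$, and let $X$ have a density on $\mathbb S^d$. The classifier $g_n:=\sgn\circ\widehat u_n$ almost surely satisfies $g_n(X_i)=Y_i$ for all $i\le n$. Its error $\Pr\{g_n(X)\ne Y\mid D^n\}$ converges to the Bayes error in expectation and in probability.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:partition}, $\widehat u_n(x)=\sum_iY_i\HK_{\mathbb S^d}(x,X_i)$. Linearity applies because the $X_i$ are almost surely distinct, so at most one term is infinite. At $x=X_i$ that term has sign $Y_i$. Hence $g_n$ interpolates, and $g_n=\sgn\circ\widehat m_n$ everywhere.

A classifier $g$ has error $\frac12(1-\int gm\,d\mu)$, which is least for $g=\sgn\circ m$. The excess error of $g_n$ is therefore $\int|m|\,\I\{\sgn(\widehat m_n)\ne\sgn(m)\}\,d\mu$. Where the two signs differ, $|m|\le|\widehat m_n-m|$. So the excess error is at most $J_n$, and Theorem~\ref{thm:main} applies.
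\end{proof}

\section{Discussion}

Consistency of the manifold-Hilbert kernel comes down to the two tail conditions \eqref{eq:tails}. These are local and insensitive to constant factors, which is why completeness, curvature and the cut locus play no part.

Apart from being continuous and positive off the diagonal, the distance was used only through the inclusions \eqref{eq:sandwich}. If $M$ is an embedded submanifold of $\R^N$, the sets $\{z\in M:\|z-x\|<r\}$ satisfy the same inclusions for a suitable $L$. This is because a local parametrization has an injective derivative and is a homeomorphism onto a relatively open subset of $M$. Theorem~\ref{thm:main} therefore also holds for the ambient kernel $\|x-z\|^{-d}$, with the same proof and with Lebesgue points defined by these sets. This agrees with the suggestion in \cite{BKS} that the critical exponent is the intrinsic dimension of the data.

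Like the theorem of \cite{WS}, ours gives no rate of convergence, and the partitions in the ensemble do not depend on the data. For rates in $\R^d$ under further assumptions, see \cite{MS}.

\end{document}
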